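# Normalization Reverses the Inductive Bias of Linear Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When augmentations of different inputs do not overlap, the contrastive loss has minimizers that are useless downstream, and the accepted remedy is to restrict the function class. The standard illustration is the hypercube example of Saunshi et al. (2022), where every linear minimizer of the spectral loss transfers. We ask whether this remains true under cosine similarity, and find that the conclusion is reversed. With enough output dimensions, minimizing the normalized SimCLR or spectral loss over linear maps keeps the coordinates that the augmentation perturbs and discards those it preserves, up to exponentially small weights. Guarantees based on the function class are then vacuous. Training can still succeed, by failing to minimize the loss. In high dimension, gradient flow from Gaussian initialization stays in a suboptimal well with zero downstream error when the ratio of perturbed to preserved coordinates is below a sharp threshold. Above the threshold it falls to chance accuracy. For the spectral loss the threshold is about 15.50, and the SimCLR threshold tends to the same value as the number of negatives grows.

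## 1 Introduction

Contrastive learning trains an encoder to recognize two augmentations of the same input. A theory of its success has to say why such an encoder should also expose labels it has never seen. Early answers relied on overlap between augmentations of inputs from the same class. Saunshi et al. (2022) showed that without overlap the value of the loss certifies nothing, and proposed guarantees that also depend on the function class.

Their central example is a hypercube. The label depends on a few *content* coordinates, and the augmentation shrinks the other, *nuisance*, coordinates by a random factor. Unrestricted minimizers can be useless, but linear minimizers provably recover the content.

That guarantee concerns unnormalized inner products. SimCLR, including the version in their image and text experiments, divides each representation by its length. This suggests two questions. *Does the linear class still exclude bad minimizers after normalization? If it does not, why does training a linear encoder work?* We answer both on the same example.

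- **Reversal.** The normalized loss prefers the nuisance. Its linear minimizers give the content zero or exponentially small weight. A bound in terms of the loss and the function class cannot explain successful transfer here.
- **Two wells.** Encoders that read the content lie in a second, strictly higher well. The barrier between the wells has height bounded below independently of the dimension.
- **A threshold for training.** Gradient flow selects a well according to the ratio of nuisance to content coordinates. Below an explicit threshold it remains suboptimal forever and transfers perfectly.

**Organization.** Section 2 fixes the setting, and Section 3 shows the mechanism by comparing two encoders. Section 4 gives the lower bounds and the analysis of training. Section 5 compares our formulas with the published experiment. Proofs are in the appendices.

### 1.1 Related work

HaoChen et al. (2021) proved transfer bounds for the spectral loss under overlap. Saunshi et al. (2022) and HaoChen and Ma (2023) made such bounds depend on the function class, and both obtain positive results for linear encoders on the hypercube. Their losses are unnormalized, so our results are consistent with their theorems. Saunshi et al. also observed that the optimizer matters, and Calder and Lee (2025) argue for studying dynamics because the landscape contains degenerate solutions. Here the useful solutions are strictly worse in loss, and we determine when training finds them anyway.

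Existing landscape results for linear encoders are largely benign. Tian (2022) shows that almost all local optima are global when the weights on pairs of samples are fixed. Ziyin et al. (2023), Gui et al. (2023) and Torralba and Weiss (2026) model normalization through the *average* squared length of the representation. This removes the effect studied here (Section 4.2). The fact that rescaling an output cancels a global change of contrast is well known, and Torralba and Weiss use it too.

Chen et al. (2021) and Robinson et al. (2021) study feature suppression. Xue et al. (2023) prove it for minimum-norm linear encoders when the output dimension is too small or the augmentation favors irrelevant features. In our setting the content is preserved exactly, and spare output dimensions cause the failure.

Our proofs use the split into alignment and uniformity of Wang and Isola (2020). We also reduce the training dynamics to summary statistics, in the spirit of Ben Arous et al. (2022).

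## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. Positive constants $c,C$ may change between occurrences. They depend on the loss and on the law of the gain $\tau$ below, but not on any dimension.

**Augmentations.** Inputs $\bar x$ are uniform on $\{\pm1\}^D$. A *gain augmentation* returns $x=g\odot\bar x$, where $g\in(0,1]^D$ is random and independent of $\bar x$. Since $\bar x=\operatorname{sign}(x)$, distinct inputs have disjoint augmentations. Our main case is the following.

**Example 1** (Saunshi et al., 2022). Write $\bar x=(u,z)$, with content $u\in\{\pm1\}^k$ and nuisance $z\in\{\pm1\}^m$. The augmentation is $x=(u,\tau z)$. The label is $y=\operatorname{sign}(w^{\star\top}u)$, where $w^{\star\top}u\ne0$ on the cube.

In the original example $\tau$ is uniform on $(0,1]$. Unless stated otherwise, we allow any nonconstant law on $(0,1]$. Shared gains occur in practice: apart from clipping, saturation jitter fixes luminance and multiplies all chroma coordinates by one factor.

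**Normalized contrastive losses.** A linear encoder is a matrix $W\in\mathbb R^{d\times D}$. Put $f(x)=N(Wx)$, where $N(v)=v/\|v\|$ and $N(0)=0$. Let $x,x^+$ be two augmentations of one input, and let $x_1^-,\dots,x_n^-$ be augmentations of independent inputs. Define

$$p=f(x)^\top f(x^+),\qquad q_i=f(x)^\top f(x_i^-),\qquad L(W)=\mathbb E\,\ell(p,q).$$

We treat the SimCLR loss (Chen et al., 2020) with inverse temperature $\beta>0$, and the spectral loss (HaoChen et al., 2021) with $n=1$ and $\mu>0$:

$$\ell_{\rm SimCLR}(p,q)=\log\Big(1+\sum_{i=1}^n e^{\beta(q_i-p)}\Big),\qquad \ell_{\rm spec}(p,q)=-2p+\mu q_1^2 .$$

Statements that name no loss hold for both. We write $\mathcal E(W)=L(W)-\ell(1,0)$. In Example 1 we split $W=(A,B)$ into content and nuisance columns, and call

$$\pi(W)=\|A\|_F^2/\|W\|_F^2$$

the *content share*.

**Downstream task.** Following Saunshi et al., we probe the averaged encoding $\mathbb E[Wx\mid\bar x]=Au+(\mathbb E\tau)Bz$. The quantity $L_{\rm clf}(W)$ is the least error of a homogeneous linear classifier on this vector, with ties counted as half an error. If $A=0$, the encoding is independent of the label and $L_{\rm clf}=1/2$.

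**Transfer bounds.** A transfer bound for a class $\mathcal F$ is an inequality

$$L_{\rm clf}\le\mathcal T(\Gamma,L,\mathcal F)\tag{1}$$

that holds throughout $\mathcal F$, with $\mathcal T$ nondecreasing in $L$. Here $\Gamma$ lists the input law, the augmentation, the label and the form of the loss.

## 3 Warm-up: two invariant encoders

Suppose that $r=\min(d,m)>k$. Let $W^{\rm con}$ copy the $k$ content coordinates, and let $W^{\rm nui}$ copy $r$ nuisance coordinates.

Only the first encoder is invariant to the augmentation. After normalization both are, because $N(\tau v)=N(v)$. The loss must therefore rank them by how well they separate different inputs, and the second has more coordinates with which to do so.

Let $\Lambda_j=\mathbb E\,\ell(1,q)$ when the $q_i$ are independent averages of $j$ random signs.

**Proposition 3.1.** *For every $r>k$,*

$$L(W^{\rm nui})=\Lambda_r<\Lambda_k=L(W^{\rm con}),$$

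*whereas $L_{\rm clf}(W^{\rm nui})=1/2$ and $L_{\rm clf}(W^{\rm con})=0$.*

This comparison leaves open whether some combination of content and nuisance beats both encoders. It also says nothing about which one training approaches.

## 4 Lower bounds and an analysis of training

### 4.1 Lower bounds for the linear class

For the spectral loss there is an exact answer that covers arbitrary gain augmentations. Put coordinates $i$ and $j$ in the same *block* if $g_i/g_j$ is almost surely constant.

**Theorem 4.1.** *Consider the spectral loss and any gain augmentation. Suppose that $d\ge\max(2,\mu)$ and that some block has at least $d$ coordinates. Then the minimum loss is $-2+\mu/d$, both over linear encoders and over all encoders. Every linear minimizer is supported on a single block of size at least $d$, and every such block supports a minimizer.*

Only the size of a block matters, however strongly the augmentation perturbs it. In Example 1, if $\max(k+1,\mu)\le d\le m$, every linear minimizer has $A=0$ and error exactly $1/2$.

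The next theorem includes SimCLR, at any temperature and with any number of negatives. It also allows $d>m$, where there is room to encode both blocks.

**Theorem 4.2.** *In Example 1, suppose that $r=\min(d,m)\ge k+C$. For every $W=(A,B)$ there is an encoder $\widetilde W=(0,\widetilde B)$ such that*

$$L(\widetilde W)\le L(W)+e^{-c\sqrt r}.$$

*If $\|A\|_F>e^{-c\sqrt r}\|B\|_F$, it can be chosen with $L(\widetilde W)<L(W)$. In particular, every global minimizer satisfies $\|A\|_F\le e^{-c\sqrt r}\|B\|_F$.*

Applying (1) to $\widetilde W$, or to a minimizer from Theorem 4.1, and using monotonicity gives the following.

**Corollary 4.3.** *In Example 1, let $\mathcal F$ be any class of encoders into $\mathbb R^d$ that contains the linear ones. Under the hypothesis of Theorem 4.2, every transfer bound for $\mathcal F$ satisfies*

$$\mathcal T(\Gamma,L(W),\mathcal F)\ge\tfrac12\qquad\text{whenever }\|A\|_F>e^{-c\sqrt r}\|B\|_F .$$

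*For the spectral loss with $\max(k+1,\mu)\le d\le m$, we have $\mathcal T\ge1/2$ at every attainable loss value.*

**Takeaways.** The bad minimizers of Saunshi et al. permute the identities of inputs, and a small class can exclude them. After normalization a coordinate projection is already a bad solution, so restricting to linear maps does not help.

### 4.2 What earlier analyses miss

The linear guarantee of Saunshi et al. is governed by the second moment matrices of $x$ and of $\mathbb E[x\mid\bar x]$. Suppose we give each nuisance coordinate its own independent copy of $\tau$. Both matrices are unchanged, and so is the unnormalized spectral loss of every linear encoder. The normalized problem has the opposite outcome.

**Proposition 4.4.** *With independent nuisance gains and $d\ge k$, every $W\neq0$ with $L(W)\le\Lambda_k$ has $\pi(W)\ge1-C/k$. Its downstream error, averaged over the $k$ tasks $y=u_i$, is at most $C/\sqrt k$.*

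These second moments therefore cannot determine transfer under cosine similarity. The proposition also gives a repair that introduces no overlap between augmentations.

Normalizing by the average length misses the reversal as well. If $f(x)=Wx/(\mathbb E\|Wx\|^2)^{1/2}$ and $A=0$, then $\mathbb Ep=(\mathbb E\tau)^2/\mathbb E\tau^2<1$. By convexity of $\ell$, such an encoder has $\mathcal E\ge c$, while $W^{\rm con}$ has $\mathcal E=O(1/k)$.

### 4.3 Transfer guarantees that depend on training

We return to Example 1. The first step is a barrier between the two kinds of encoder.

**Lemma 4.5.** *Every $W\ne0$ satisfies $\mathcal E(W)\ge c\,\pi(W)(1-\pi(W))$.*

The encoders of Section 3 have $\mathcal E$ of order $1/k$ and $1/r$, but every continuous path between them climbs to a constant. To find the side on which training falls, define the *profile*

$$\Phi(s)=\mathbb E\,\ell\big(\cos(\arctan s\tau-\arctan s\tau^+),0\big)-\ell(1,0),$$

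where $\tau^+$ is an independent copy of $\tau$. Its argument represents the ratio $\|B\|_F/\|A\|_F$.

Let $k\to\infty$ with $d/k\to\alpha$ and $m/k\to\rho$, where $1<\alpha<\rho<\infty$. Constants may now depend on $\alpha$ and $\rho$. Draw $W_0$ with independent standard Gaussian entries, rescale it so that $\|W_0\|_F=1$, and run $\dot W_t=-\nabla L(W_t)$. Since $L$ is scale invariant, another initial scale would only rescale time. Theorem 4.2 applies throughout this regime.

**Theorem 4.6.**

*(a) Suppose that $\Phi'>0$ on $(0,\sqrt\rho\,]$. With probability tending to one, the flow exists for all time, $\|B_t\|_F\le Ce^{-ct}$, and $A_t$ has condition number at most $C$. For every task, $L_{\rm clf}(W_t)=0$ for all sufficiently large $t$. Yet*

$$L(W_t)\ge L(W^{\rm nui})+c/k\qquad\text{for all }t .$$

*(b) Suppose that $\Phi'<0$ on $[\sqrt\rho,\infty)$, and let $0<\varepsilon<1/2$. There is a time $T$, independent of $k$, such that with probability tending to one*

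$$L_{\rm clf}(W_T)\ge\tfrac12-\varepsilon\qquad\text{for every task.}$$

*Moreover, $\pi\le\varepsilon$ along every continuous path from $W_T$ on which the loss does not exceed $L(W_T)$.*

**Revisiting the original example.** For a uniform gain, these two cases cover every ratio except one.

**Theorem 4.7.** *Let $\tau$ be uniform on $(0,1]$. Consider the spectral loss, or SimCLR with $3n\ge(\beta-3)e^\beta$. There is $\rho_\star\in(0,\infty)$ such that case (a) applies when $\rho<\rho_\star$ and case (b) applies when $\rho>\rho_\star$. For the spectral loss, at every $\mu$,*

$$\rho_\star=\sinh^2t_\star\approx15.50,\qquad t_\star=\operatorname*{arg\,max}_{t>0}\frac{2\cosh t-2-t^2}{\sinh^2t}\approx2.079 .$$

*For SimCLR at any fixed temperature, $\rho_\star$ tends to this value as $n\to\infty$.*

The condition on SimCLR holds for every $n$ when the temperature is at least $1/3$.

## 5 Comparison with the published experiment

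Saunshi et al. train on the hypercube with $k=10$, $m=40$, $d=20$ and batches of size 512. They do not state the temperature or normalization for that run. Their image experiments use cosine similarity with $\beta=2$, and a batch of this size supplies $n=1022$ negatives.

With these values, $\Lambda_j=\mathbb E\log X$ for a variable with $\mathbb EX=1+ne^{-2}\cosh^j(2/j)$. Expanding the logarithm to second order around this mean gives the two computed rows below.

| Encoder | Loss | Accuracy |
|---|---|---|
| Trained linear encoder (reported) | $5.134\pm0.002$ | 99.5% |
| $W^{\rm con}$ (computed) | $\approx5.134$ | 100% |
| Trained MLP with Adam (reported) | $5.039\pm0.001$ | 74.1% |
| $W^{\rm nui}$ (computed) | $\approx5.036$ | 50% |

The agreement suggests that their linear run ended in the content well. This is what Theorem 4.7 predicts at $m/k=4$, although that theorem is asymptotic. Under Example 1 as defined, a useless linear encoder has a lower loss than either trained model in the table. Their appendix can also be read as using independent gains, in which case the last row does not apply to that run. We ran no experiments of our own.

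## 6 Conclusion

On the example introduced to show the value of a restricted function class, cosine normalization makes that class favor the wrong features. Successful transfer comes from the initialization and from a barrier that gradient flow cannot cross.

Several questions remain. Theorem 4.6(b) controls the content share at all later times, but the classification error only at time $T$. We have not proved that the threshold is unique for SimCLR at low temperature with few negatives. Our dynamics use the population loss, and it would be useful to know how long minibatch noise takes to carry an encoder out of the content well.

## A Proofs of the landscape results

We use five standard facts. Here $z$ is a vector of independent uniform signs.

- **(F1)** If $P$ is a polynomial of degree at most two with values in a Euclidean space, the $L^j$ norms of $\|P(z)\|$ for $1\le j<\infty$ are equivalent, with constants depending only on the exponents. This follows from hypercontractivity (O'Donnell, 2014, Chapter 9).
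- **(F2)** $\Pr(\|Bz\|<\|B\|_F/2)\le2\exp(-c\|B\|_F^2/\|B\|^2)$ (Rudelson and Vershynin, 2013).
- **(F3)** For $i\ge j$, the singular values of an $i\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt i$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F4)** By the Berry–Esseen theorem, $v^\top z$ lies in any given interval of length $t$ with probability at most $C(t+\|v\|_\infty)/\|v\|$.
- **(F5)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

### A.1 Basic estimates

Write $a=\|A\|_F$, $b=\|B\|_F$ and $M=W^\top W$. Let $w_i$ be the columns of $W$.

Both losses are smooth and symmetric in the $q_i$. They have $\partial_p\ell<0$ and a positive definite Hessian in $q$. Replacing $x_i^-$ by $-x_i^-$ changes only the sign of $q_i$, so we may average $\ell$ over these signs. This preserves $L$, $\ell(p,0)$ and the listed properties. **From now on $\ell$ is even in each $q_i$.**

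Define

$$\delta=\mathbb E(1-p),\qquad S=\mathbb E\,ff^\top,\qquad U=\mathbb E\,\ell(1,q)-\ell(1,0),\qquad h=\tfrac n2\,\partial_{q_1}^2\ell(1,0)>0 .$$

Since $\mathbb Eq_i^2=\|S\|_F^2$, compactness of $[-1,1]^{n+1}$ and Taylor's theorem give

$$\mathcal E\ge U+c\delta,\qquad U\ge c\|S\|_F^2,\qquad U=h\|S\|_F^2+O(\mathbb Eq_1^4).\tag{2}$$

In particular, $\Lambda_j=\ell(1,0)+h/j+O(j^{-2})$.

**Lemma A.1.** *Let $\|W\|_F=1$. For any gain augmentation,*

$$\sum_{i<j}(g_ig_j^+-g_jg_i^+)^2\,(M_{ii}M_{jj}-M_{ij}^2)\le C\,\mathbb E[1-p\mid g,g^+]\sum_i g_i^2M_{ii}.\tag{3}$$

*In Example 1 and in its version with independent gains, also $\|M\|_F^2\le C\mathcal E$.*

*Proof.* Fix the gains, and put $v=Wx$ and $v^+=Wx^+$. Their exterior product is

$$v\wedge v^+=\sum_{i<j}(g_ig_j^+-g_jg_i^+)\,\bar x_i\bar x_j\,w_i\wedge w_j ,$$

so the left side of (3) equals $\mathbb E\|v\wedge v^+\|^2$. Pointwise, $\|v\wedge v^+\|^2\le2(1-p)\|v\|^2\|v^+\|^2$. By (F1) and Cauchy–Schwarz,

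$$\mathbb E\|v\wedge v^+\|^2\le C\big(\mathbb E\|v\wedge v^+\|\big)^2\le C\,\mathbb E(1-p)\;\mathbb E\|v\|^2\;\mathbb E\|v^+\|^2 .$$

The last factor is at most one, which proves (3).

Now average over the gains too. The identity $x^\top Mx_1^-=q_1\|Wx\|\|Wx_1^-\|$ gives $\mathbb E|x^\top Mx_1^-|\le\|S\|_F$. Jensen's inequality in the gains, followed by (F1), gives $\mathbb E|x^\top Mx_1^-|\ge c(\mathbb E\tau)^2\|M\|_F$. Apply (2). ∎

**Lemma A.2.** *Let the nuisance gains be shared or independent, and let $\|W\|_F=1$. Suppose that $b^2\le K/j$ and $\|M\|_F^2\le K/j$, where $j\ge2K$. Then, with $C$ depending on $K$,*

$$\mathbb Eq_1^4\le C/j^2,\qquad \|S\|_F^2\ge(1-C/j)/k .$$

*Proof.* Given the gains, $\|Wx\|^2$ has mean at least $a^2\ge1/2$ and variance at most $2\|M\|_F^2$. By (F1) and Markov's inequality for the fourth moment, $\Pr(\|Wx\|^2<1/4)\le C/j^2$. Outside this event and its analogue for $x_1^-$, we have $|q_1|\le4|x^\top Mx_1^-|$. Another use of (F1) proves the first bound.

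Let $\Pi$ project onto the range of $A$. When $\|Wx\|^2\ge1/4$, we have $\|\Pi f\|^2\ge1-4\|(I-\Pi)Wx\|^2$. Also $\mathbb E\|(I-\Pi)Wx\|^2\le b^2$. Hence $\operatorname{tr}(\Pi S)\ge1-C/j$, and $\|S\|_F^2\ge(\operatorname{tr}\Pi S)^2/k$ gives the second bound. ∎

### A.2 Proofs of Proposition 3.1, Theorem 4.1 and Lemma 4.5

*Proposition 3.1.* Both encoders have $p=1$, and their $q_i$ are independent averages of $k$ or $r$ signs. An average of $r$ signs is the mean of the averages over its $k$-element subsets. Strict convexity in $q$ gives $\Lambda_r<\Lambda_k$. The downstream errors are immediate. ∎

*Theorem 4.1.* For any encoder, put $t=\Pr(f\ne0)=\operatorname{tr}S$. Then $\mathbb Ep\le t$ and $\|S\|_F^2\ge t^2/d$. Since $\mu\le d$,

$$L\ge-2t+\mu t^2/d\ge-2+\mu/d ,$$

with equality exactly when $\delta=0$ and $S=I/d$. Equality is attained by selecting $d$ coordinates of one block and dividing them by their constant relative gains.

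Let $W$ be a linear minimizer. Averaging (3) shows that any two columns in different blocks are parallel. If two blocks contained nonzero columns, all columns would lie on one line, contradicting $S=I/d$. So $W$ is supported on one block. That block has size at least $d$, because $W$ has rank $d$. ∎

*Lemma 4.5.* Take $\|W\|_F=1$. Average (3), keeping only the pairs $i\le k<j$, to get

$$2\operatorname{Var}(\tau)\big(\pi(1-\pi)-\|M\|_F^2\big)\le C\delta .$$

Both $\delta$ and $\|M\|_F^2$ are at most $C\mathcal E$. ∎

### A.3 Proof of Theorem 4.2

The case $W=0$ is trivial, so let $\|W\|_F=1$. The hypothesis allows us to assume that $r$ is large. If $L(W)>\Lambda_r$, take $\widetilde W=W^{\rm nui}$. Otherwise $\mathcal E\le h/r+C/r^2$. By (2) and Lemmas A.1 and 4.5,

$$\|S\|_F^2+\|M\|_F^2\le C/r,\qquad \min(a^2,b^2)\le C/r .$$

**Step 1: the encoder is not in the content well.** If $b^2\le C/r$, then Lemma A.2 and (2) give

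$$\frac{1-C/r}{k}\le\frac1r+\frac C{r^2}.$$

This implies $r\le k+C$, which is excluded when the constant in the theorem is large enough. Hence $a^2\le C/r$.

We take $\widetilde W=(0,B)$ and put

$$\eta=\mathbb E\frac{a^2}{a^2+\tau^2b^2}\ge a^2,\qquad \gamma=\Pr(\|Bz\|<b/2).$$

Since $\|B\|^2\le\|M\|_F\le C/\sqrt r$, fact (F2) gives $\gamma\le2e^{-c\sqrt r}$.

**Step 2: the content costs alignment.** We have $\|A^\top B\|_F^2\le a^2\|B\|^2\le a^2b^2/2$. So (3) yields

$$\mathbb E[1-p\mid\tau,\tau^+]\ge c\,(\tau-\tau^+)^2\frac{a^2}{a^2+\tau^2b^2}.$$

The mean of $(\tau-\tau^+)^2$ over $\tau^+$ is at least $\operatorname{Var}\tau$. Therefore $\delta(W)\ge c\eta$.

**Step 3: the content gains little uniformity.** Both $f=N(Au+\tau Bz)$ and $\tilde f=N(Bz)$ have second moment matrices of operator norm at most $C/\sqrt r$. For $f$ use $\|S\|\le\|S\|_F$. For $\tilde f$ the norm is at most $4\|B\|^2/b^2+\gamma$.

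The quantity $U$ is an expectation over $n+1$ independent representations. Replace copies of $f$ by copies of $\tilde f$ one at a time, as in Lindeberg's method. At each replacement, integrating out the other $n$ vectors leaves an even function $V$ on the unit ball.

The Hessian of $V$ is a sum of at most $n^2$ terms $\mathbb E[\omega\,f_if_j^\top]$, where $\omega$ is bounded and $f_i,f_j$ are among the other representations. By Cauchy–Schwarz it has norm at most $C/\sqrt r$. Since $\nabla V(0)=0$, the same bound holds for $\nabla V$ and for the oscillation of $V$. Thus $\|\nabla^2(V\circ N)(v)\|\le Cr^{-1/2}\|v\|^{-2}$, and for $v\ne0$,

$$\Big|\tfrac12V(N(v+e))+\tfrac12V(N(v-e))-V(N(v))\Big|\le\frac C{\sqrt r}\min\Big(1,\frac{\|e\|^2}{\|v\|^2}\Big).$$

This follows from Taylor's theorem if $\|e\|\le\|v\|/2$, and from the oscillation bound otherwise.

Take $v=\tau Bz$ and $e=Au$, and note that $e$ is symmetric and independent of $v$. When $\|Bz\|\ge b/2$, the mean of the minimum over $u$ is at most

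$$\min\Big(1,\frac{4a^2}{\tau^2b^2}\Big)\le\frac{5a^2}{a^2+\tau^2b^2}.$$

Summing over the replacements gives $|U(W)-U(\widetilde W)|\le C\eta/\sqrt r+C\gamma$.

**Step 4: comparison.** For $\widetilde W$ we have $p=1$ unless $Bz=0$. Hence $\mathcal E(\widetilde W)\le U(\widetilde W)+C\gamma$. By (2) and the last two steps,

$$L(W)-L(\widetilde W)\ge(c-C/\sqrt r)\,\eta-C\gamma\ge c'a^2-Ce^{-c\sqrt r}.$$

Since $b^2\ge1/2$, both claims follow after decreasing the constant in the exponent. ∎

### A.4 Proof of Proposition 4.4

We may assume that $k$ is large and $\|W\|_F=1$. Then $\mathcal E\le h/k+C/k^2$ and $\|M\|_F^2\le C/k$. With independent gains, $\mathbb E(g_ig_j^+-g_jg_i^+)^2\ge c$ whenever $i<j$ and $j>k$. Averaging (3) gives $1-\pi^2-\|M\|_F^2\le C\delta$, and so $b^2\le C/k$.

Lemma A.2 and (2) now give $\mathbb Eq_1^4\le C/k^2$ and $\mathbb Eq_1^2\le1/k+C/k^2$. The variable $\|Wx\|^2\|Wx_1^-\|^2-1$ has $L^2$ norm $O(k^{-1/2})$. Consequently

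$$\|A^\top A\|_F^2\le\mathbb E(x^\top Mx_1^-)^2=\mathbb E\big[q_1^2\|Wx\|^2\|Wx_1^-\|^2\big]\le\frac1k+Ck^{-3/2}.$$

Together with $a^2\ge1-C/k$, this gives $\|kA^\top A-I\|_F^2\le C\sqrt k$.

Use the probe $kAe_i$ for the task $y=u_i$. The average squared error, which bounds the average classification error, is at most

$$k^{-1}\|kA^\top A-I\|_F^2+k\|A\|^2b^2\le C/\sqrt k .\qquad∎$$

## B Proof of Theorem 4.6

Matrix error terms in this appendix are measured in operator norm. Scale invariance implies that $\|W_t\|_F=1$ along the flow.

### B.1 The gradient at regular points

Call $W$ *$K$-regular* if $\|W\|^2\le K/D$ and

$$\|Au+\theta Bz\|^2\ge1/K\qquad\text{for all }u,\ z\text{ and }\theta\in[0,1].$$

The profile $\Phi$ is smooth and even, and

$$\Phi''(0)=-2\,\partial_p\ell(1,0)\operatorname{Var}\tau>0 .$$

At $s=0$ we read $\Phi'(s)/s$ as $\Phi''(0)$.

**Lemma B.1.** *Let $W$ be $K$-regular and put $s=b/a$. Then $L$ is smooth near $W$, $\mathcal E(W)=\Phi(s)+O(k^{-1/2})$, and $\nabla L(W)=WQ$, where*

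$$Q=\operatorname{diag}\Big(-\frac{s\Phi'(s)}{a^2}I_k,\ \frac{\Phi'(s)}{sa^2}I_m\Big)+O(k^{-1/2}).$$

*The implied constants depend on $K$.*

*Proof.* One term of the loss involves $n+1$ independent inputs. Split each into $(u,0)$ and $(0,z)$, obtaining independent vectors $v_1,\dots,v_{2n+2}$. Let $Y_{ij}=v_i^\top Mv_j$. After averaging over the gains, $L(W)=\mathbb EF(Y)$ for a function $F$ that does not depend on the dimensions.

Consider the positive semidefinite matrices with entries bounded by $K$ that satisfy

$$Y_{ii}+2\theta Y_{ij}+\theta^2Y_{jj}\ge1/K\qquad(0\le\theta\le1)$$

whenever $i,j$ index the content and nuisance of one input. They form a compact convex set, near which $F$ is smooth. By regularity, this set contains every value of $Y$, and hence $\mathbb EY$.

Each entry of $Y-\mathbb EY$ has $L^2$ norm at most $\sqrt2\|M\|_F=O(k^{-1/2})$. The matrix $\mathbb EY$ is diagonal with entries $a^2$ and $b^2$, so $F(\mathbb EY)=\ell(1,0)+\Phi(s)$. This proves the estimate for $\mathcal E$.

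Write $(F_{ij})$ for the symmetric gradient of $F$. The chain rule gives

$$Q=2\sum_{i,j}\mathbb E\big[F_{ij}(Y)\,v_iv_j^\top\big].\tag{4}$$

Since $\mathbb E(e^\top v_i)^4\le3$ for unit vectors $e$, every scalar random variable $\omega$ satisfies

$$\big\|\mathbb E[\omega\,v_iv_j^\top]\big\|\le\sqrt3\,\|\omega\|_{L^2}.\tag{5}$$

Replacing $F_{ij}(Y)$ by $F_{ij}(\mathbb EY)$ therefore changes $Q$ by $O(k^{-1/2})$. After this replacement, (4) is the chain rule for $W\mapsto\Phi(b/a)$, which gives the stated diagonal matrix. ∎

### B.2 Following the flow for a bounded time

With probability tending to one, $b_0/a_0=\sqrt\rho+o(1)$ and the following hold.

1. $\|W_0\|\le C/\sqrt k$, and all $k$ singular values of $A_0$ are at least $c/\sqrt k$.
2. After any $\lfloor\sqrt m\rfloor$ columns are deleted from $B_0$, all $d$ singular values are at least $c/\sqrt k$.
3. For all $u$ and $z$, the distance from $A_0u$ to the line spanned by $B_0z$ is at least $c$.

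The first two follow from (F3) and $1<\alpha<\rho$, with a union bound over $e^{o(m)}$ deletions. For the third, consider the Gaussian matrix before rescaling, whose squared Frobenius norm is $(1+o(1))dD$. For fixed $u,z$ the squared distance has law $k\chi^2_{d-1}$, and

$$\Pr\big(\chi^2_{d-1}\le\epsilon(d-1)\big)\le(e\epsilon)^{(d-1)/2}.$$

A small constant $\epsilon$ permits a union bound over all $2^D$ pairs.

Let $\bar W_t$ be the gradient flow of $\Phi(b/a)$ from $W_0$. It only rescales the two blocks, so $\bar W_t=(\lambda_tA_0,\lambda_t'B_0)$. Its ratio $s=b/a$ obeys

$$\dot s=-(1+s^2)^2\,\Phi'(s).\tag{6}$$

Fix a target $s_1\in(0,\sqrt\rho)$ in case (a), or $s_1>\sqrt\rho$ in case (b). The solution of (6) started at $\sqrt\rho$ reaches $s_1$ at a finite time $T$. By continuous dependence, $\bar W_T$ has ratio $s_1+o(1)$, and $\lambda_t,\lambda'_t$ stay in a fixed compact subset of $(0,\infty)$ for $t\le T$.

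Work in the norm $\sqrt D\,\|\cdot\|$, which dominates the Frobenius norm. By properties 1 and 3, a tube of constant radius around $(\bar W_t)_{t\le T}$ consists of $K$-regular matrices, for a constant $K$. On this tube the gradient of $\Phi(b/a)$ has a bounded Lipschitz constant. By Lemma B.1 it differs from $\nabla L$ by $O(k^{-1/2})$ in this norm. Grönwall's inequality shows that $W_t$ stays in the tube and that

$$\|W_t-\bar W_t\|=O(1/k)\qquad(t\le T).\tag{7}$$

The constant in (7) depends on $s_1$. In what follows we fix $s_1$ first and then take $k$ large, so the constants used to choose $s_1$ do not depend on it.

### B.3 Proof of part (b)

By (7), $\|A_T\|\le C/(s_1\sqrt k)$ and $\|B_T\|\le C/\sqrt k$, and $B_T$ has property 2.

Fix a unit probe $w$. Condition on the signs that multiply the $\lfloor\sqrt m\rfloor$ largest entries of $B_T^\top w$ in absolute value. The other entries have Euclidean norm at least $c/\sqrt k$, and each is at most $Cm^{-1/4}/\sqrt k$ in absolute value. Applying (F4) for each $u$ and averaging gives

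$$\Pr\big((\mathbb E\tau)\,|w^\top B_Tz|\le|w^\top A_Tu|\big)\le C\big(s_1^{-1}+m^{-1/4}\big).$$

The complementary event is invariant under $z\mapsto-z$. On that event the map reverses the prediction and preserves the label. So every probe has error at least $1/2-C(s_1^{-1}+m^{-1/4})$, for every task.

Dominated convergence gives $\Phi(s)\to0$ as $s\to\infty$. Also $\mathcal E(W_T)=\Phi(s_1)+o(1)$. For large $s_1$ we therefore have $\pi(W_T)<\varepsilon$ and $L(0)>L(W_T)$. By Lemma 4.5, every encoder with $\pi=\varepsilon$ also has loss above $L(W_T)$. This proves the statement about paths. ∎

### B.4 Proof of part (a)

Let $\chi$ be the condition number of $A$, and put $\xi=\sqrt k\,\|B\|$. By (7), $\chi_t\le\chi_0$ for $t\le T$ and $\xi_T\le Cs_1$, where $\chi_0\ge2$ is a constant. Consider the region

$$\mathcal R=\{\|W\|_F=1,\ \chi\le2\chi_0,\ \xi\le\xi_0\},$$

with $\xi_0$ a small constant. In $\mathcal R$ we have $b\le C\xi$ and $\|Bz\|\le C\xi$, and all singular values of $A$ are of order $k^{-1/2}$. Hence $(A,B)$ and $(A,0)$ are regular with a fixed constant. We show that the flow never leaves $\mathcal R$.

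**Step 1: the nuisance decays.** In block notation, $\nabla_BL=AQ_{12}+BQ_{22}$. Lemma B.1 gives

$$Q_{22}=\Phi''(0)I+O(k^{-1/2}+\xi).$$

Each term of $Q_{12}$ in (4) pairs a content vector with a nuisance vector. Negating all nuisance vectors changes the sign of their outer product. It changes $Y$ into a matrix $Y'$ that differs only in the signs of the mixed entries. We may thus replace $F_{ij}(Y)$ by $(F_{ij}(Y)-F_{ij}(Y'))/2$, whose $L^2$ norm is at most $C\|A^\top B\|_F\le C\|B\|$. By (5), $\|AQ_{12}\|\le Ck^{-1/2}\|B\|$. Therefore

$$\dot B=-\Phi''(0)B+O\big((k^{-1/2}+\xi)\|B\|\big).$$

For small $\xi_0$ and large $k$, as long as the flow stays in $\mathcal R$,

$$\xi_t\le\xi_T\,e^{-\Phi''(0)(t-T)/2}.\tag{8}$$

**Step 2: the gradient on the content.** Setting $B=0$ changes each entry of $Y$ by $O(\xi)$. By (4) and (5),

$$\nabla_AL(A,B)=\nabla_AL(A,0)+O(\xi k^{-1/2}).$$

To estimate the main term, rescale so that $a=1$ and write $M=A^\top A$. Then $\|M\|=O(1/k)$. Let $u_0,\dots,u_n$ be the contents of the inputs, and put $R_i=\|Au_i\|$, so that $q_i=u_0^\top Mu_i/(R_0R_i)$. The $R_i$ are bounded above and below. By (F1), both $R_i-1$ and $q_i$ are $O(k^{-1/2})$ in every fixed $L^j$. Direct differentiation gives

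$$\nabla_Aq_i=A\Big[\frac{u_0u_i^\top+u_iu_0^\top}{R_0R_i}-q_i\Big(\frac{u_0u_0^\top}{R_0^2}+\frac{u_iu_i^\top}{R_i^2}\Big)\Big].$$

By evenness, $\partial_{q_i}\ell(1,q)=2hq_i/n+O(\|q\|^3)$. Put $H=\mathbb E[u_0u_0^\top/R_0^2]$, which equals $I+O(k^{-1/2})$ by (5). Using (5) for the cubic remainder and integrating out $u_i$, we obtain

$$\nabla_AL(A,0)=4hA\Big(HMH-\mathbb E\Big[\frac{u_0^\top MHMu_0}{R_0^4}\,u_0u_0^\top\Big]+O(k^{-3/2})\Big).$$

Here $HMH=M+O(k^{-3/2})$. Also $\operatorname{tr}(MHM)=O(1/k)$ and $\|MHM\|_F=O(k^{-3/2})$. So the scalar in the last expectation equals $\operatorname{tr}(MHM)$ up to $O(k^{-3/2})$ in $L^2$. Applying (5) once more and restoring the scale gives

$$\dot A=-\frac{4h}{a^4}AA^\top A+\nu A+O\big(k^{-2}+\xi k^{-1/2}\big)\tag{9}$$

for a scalar $\nu$ that may depend on time.

**Step 3: the content stays well conditioned.** The extreme singular values $\sigma$ of $A$ are locally Lipschitz in time. By (9), for almost every $t$ they satisfy

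$$\frac{d}{dt}\log\sigma=-\frac{4h}{a^4}\sigma^2+\nu+O(k^{-3/2}+\xi).$$

Subtracting the two equations cancels $\nu$ and gives

$$\frac d{dt}\log\chi\le-\frac ck(\chi^2-1)+Ck^{-3/2}+C\xi .$$

When $\chi\ge2$ and $k$ is large, the right side is at most $C\xi$. With (8), this yields $\chi_t\le\chi_0e^{C\xi_T}$.

Choose $s_1$ so small that $\xi_T<\xi_0$ and $e^{C\xi_T}<2$. Then the flow cannot leave $\mathcal R$. This region is compact and the vector field is smooth near it, so the flow exists for all time. The claimed bounds on $B_t$ and $\chi_t$ follow.

**Step 4: error and loss.** The probe $w=A_t(A_t^\top A_t)^{-1}w^\star$ outputs

$$w^{\star\top}u+O\big(\sqrt k\,\xi_t\|w^\star\|\big)$$

uniformly over inputs. Since $\min_u|w^{\star\top}u|>0$ and $\xi_t\to0$, it eventually makes no errors.

Finally, $L(W_t)-L(A_t,0)\to0$ as $t\to\infty$. Lemma A.2 and (2) give $\mathcal E(A_t,0)\ge h/k-C/k^2$ for $t\ge T$. The loss is nonincreasing, so the same lower bound holds for $\mathcal E(W_t)$ at every time. On the other hand, $\mathcal E(W^{\rm nui})=h/d+O(k^{-2})$ and $d/k\to\alpha>1$. The gap is therefore at least $c/k$. ∎

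## C Proof of Theorem 4.7

We show that $\Phi(e^x)$ is log-concave in $x$. Put $\kappa(p)=-\partial_p\ell(p,0)$ and

$$G(s)=\mathbb E\,\ell\big(\cos(\arctan s-\arctan s\tau),0\big)-\ell(1,0).$$

Conditioning on the larger of the two uniform gains gives

$$\Phi(e^x)=\int_{-\infty}^0 2e^{2v}\,G(e^{x+v})\,dv .\tag{10}$$

For $t>0$,

$$\Pr(\arctan s-\arctan s\tau>\arctan t)=\frac{(s-t)_+}{s(1+st)} .$$

Integrating this tail, with $t=e^v$ and $p=(1+e^{2v})^{-1/2}$, gives

$$G(e^x)=\int_{\mathbb R}\frac{(1-e^{v-x})_+}{1+e^{x+v}}\;e^{2v}\,p^3\kappa(p)\,dv .\tag{11}$$

The fraction is jointly log-concave in $(x,v)$. Since $dp/dv=-p(1-p^2)$,

$$\frac d{dv}\log\big(p^3\kappa(p)\big)=-(1-p^2)\Big(3+\frac{p\,\kappa'(p)}{\kappa(p)}\Big).$$

For the spectral loss the last factor is $3$. For SimCLR it is

$$3-\frac{\beta p\,e^{\beta p}}{n+e^{\beta p}},$$

which decreases in $p$ and is nonnegative on $[0,1]$ when $3n\ge(\beta-3)e^\beta$. In both cases the product of the two factors is nonincreasing in $p$. Since $p$ decreases in $v$, the function $p^3\kappa(p)$ is log-concave in $v$. Applying (F5) to (11) and then to (10) proves that $\Phi(e^x)$ is log-concave.

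On $(0,\infty)$ the profile is positive and real analytic, and it tends to zero at both ends. Thus $\frac d{dx}\log\Phi(e^x)$ is nonincreasing, analytic, and takes both signs. It has exactly one zero, at $e^x=s_\star$. Hence $\Phi'>0$ on $(0,s_\star)$ and $\Phi'<0$ on $(s_\star,\infty)$, and we take $\rho_\star=s_\star^2$.

For the spectral loss, substitute $s=\sinh t$. Then

$$\mathbb E\cos\arctan(s\tau)=\frac t{\sinh t},\qquad \mathbb E\sin\arctan(s\tau)=\frac{\cosh t-1}{\sinh t},$$

and so

$$\Phi_{\rm spec}(\sinh t)=2\Big(1-\frac{t^2+(\cosh t-1)^2}{\sinh^2t}\Big)=2\,\frac{2\cosh t-2-t^2}{\sinh^2t}.$$

This gives the stated formula for $\rho_\star$.

For SimCLR, $\kappa(p)=\beta n/(n+e^{\beta p})$ tends to $\beta$ uniformly on $[0,1]$ as $n\to\infty$. Its profile therefore converges uniformly to $(\beta/2)\Phi_{\rm spec}$. The limit has a unique maximizer and vanishes at both ends, so the maximizers converge. ∎
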